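# APPROXIMATING THE INTRINSIC DIMENSION OF GAUSSIAN LIPSCHITZ GRAPHS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider point clouds in $\mathbb R^D$ that lie on a $K$-Lipschitz graph over an unknown $k$-dimensional plane, with Gaussian coordinates on the plane and small Gaussian noise. The slope $K$ may be large, and there is no bound on curvature. For fixed $K$ and $\varepsilon$, we give a multiscale algorithm that finds $k$ within relative error $\varepsilon$, with time and total sample size polynomial in $D$. At such sample sizes, when $k$ is large, the balls used by local PCA contain no neighbors. The degree of the polynomial is $\exp(O(K^2/\varepsilon))$. We prove that this dependence on $\varepsilon$ is optimal: for $K$ above an absolute constant, $\varepsilon$ small, $k$ large and $D\ge 3k$, every estimator needs $k^{\exp(\Omega(1/\varepsilon))}$ samples. Finding $k$ exactly in this class requires $\exp(\Omega(k/\log k))$ samples, even without noise.

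***Keywords*—** Dimension estimation, multiscale analysis, Lipschitz graphs, sample complexity, score matching

## 1. INTRODUCTION

We are interested in the total cost of estimating the intrinsic dimension $k$ of a point cloud when $k$ itself is large. For linear models, PCA solves the problem in polynomial time. For nonlinear models, Little, Maggioni and Rosasco [14, 15] apply PCA in balls of many radii. Under bounds on curvature and noise, they show that about $k\log k$ points in a suitable ball determine $k$. Such a ball typically has mass exponentially small in $k$, and so their total sample size is exponential.

The same cost appears for correlation integrals [6] and for estimators based on Wasserstein distances [1]. The minimax analysis in [13] treats the dimensions as fixed. Polynomial-time algorithms are known for certain parametric generative models, such as smoothed polynomial maps [3]. We know of no earlier polynomial-time guarantee for a nonparametric class as broad as the one studied here.

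We work with Lipschitz graphs, the basic objects of quantitative geometric measure theory [4], carrying Gaussian coordinates on their base. For this class we determine the form of the tradeoff between accuracy and cost. When $K$ is a large constant, $D=3k$ and $k\to\infty$, the best relative error attainable with $k^s$ samples has order $1/\log s$ for large $s$. This error is attained in time $k^{O(s)}$.

Both bounds come from counting scales. A Lipschitz graph has a total budget of order $K^2k$ for deviating from its local planes, summed over all scales. An average over $K^2/\varepsilon$ scales therefore sees the correct dimension up to $\varepsilon k$. Conversely, we build a graph that spends its budget to imitate $\varepsilon k$ extra dimensions over roughly $1/\varepsilon$ consecutive scales.

Several ingredients are known. The relation between denoising error and dimension at vanishing noise is due to Wu and Verdú [18]. Estimators based on the score of a smoothed density appear in [2, 16, 20]. Polynomial score matching [12] was used to learn Gaussian mixtures in [8]. The budget above is a Gaussian form of Dorronsoro's theorem [5]; see [11] for a heat-flow version. Our contributions are a polynomial denoiser whose degree does not depend on $k$ or $D$, and the construction behind the lower bound.

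## 2. SETTING AND MAIN RESULTS

**Definitions.** Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. For a random vector $X\in\mathbb R^D$ and $\lambda>0$, put $Y_\lambda=X+\sqrt\lambda\,G$, with $G\sim\gamma_D$ independent of $X$. Define

$$d_L(\lambda)=\frac1\lambda\min_{\deg p\le L}\mathbb E|X-p(Y_\lambda)|^2 ,$$

where $p:\mathbb R^D\to\mathbb R^D$ is a polynomial map. Let $d_\infty(\lambda)$ be the same minimum over all measurable $p$. It equals $\lambda^{-1}\mathbb E\operatorname{tr}\operatorname{cov}(X\mid Y_\lambda)$, the normalized sum of the squared local singular values in a Gaussian window. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Set-up.** We observe independent copies of $\tilde X=X+\sigma\eta$, where $X=F(Z)$, $Z\sim\gamma_k$, and $\eta$ is noise. The data have radius of order $\sqrt k$. Three difficulties arise:

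(i) **slope**: the covariance does not determine $k$. Take $F(z)=(z,b|z_1|,\dots,b|z_k|)$ with $b=(1-2/\pi)^{-1/2}$. Then $X$ has identity covariance in $\mathbb R^{2k}$, as does a linear model of dimension $2k$.

(ii) **sampling**: under the assumptions below, every ball of radius $\sqrt k/2$ has mass at most $(\sqrt e/2)^k$. Local covariances cannot be computed from neighbors.

(iii) **roughness**: $F$ may oscillate at any scale, and different directions may oscillate at different scales.

### 2.1. Assumptions on the Geometry

We call $X=F(Z)$ a *$K$-graph of dimension $k$* if $F:\mathbb R^k\to\mathbb R^D$ is $K$-Lipschitz and there is a linear map $A:\mathbb R^D\to\mathbb R^k$ with

$$\|A\|\le1,\qquad A(F(z)-F(0))=z\quad\text{for all }z .$$

For example, $X$ may be any rigid motion of $(Z,h(Z))$ with $h$ Lipschitz. The bound $K\ge1$ is known, while $k$, $A$ and $F$ are unknown.

### 2.2. Assumptions on the Noise

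The noise $\eta\sim\gamma_D$ is independent of $Z$. We are given a value $\hat\sigma$ such that

$$\sigma,\hat\sigma\le\sigma_0,\qquad |\hat\sigma^2-\sigma^2|\le\sigma_0^2\,k/D ,$$

where $\sigma_0$ is specified below. If $\sigma$ is known, we may take $\hat\sigma=\sigma$, and the admissible noise level does not decrease with $D$. If $\sigma$ is unknown, we may take $\hat\sigma=0$ provided $\sigma\sqrt D\le\sigma_0\sqrt k$. After rescaling the data to unit radius, this is the scaling of the noise used in [14].

### 2.3. Main results

**Theorem 2.1.** *Let $D\ge2$, $\varepsilon\in(0,1)$ and $\sigma_0=\exp(-CK^2/\varepsilon)$. Under the above assumptions, the algorithm of Section 3 uses at most*

$$D^{\exp(CK^2/\varepsilon)}$$

*samples and arithmetic operations. With probability at least $9/10$, its estimates $\hat d_1,\dots,\hat d_N$ at the $N$ scales satisfy*

$$\frac1N\sum_{i=1}^N|\hat d_i-k|\le\varepsilon k .$$

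*In particular, their average $\hat k$ satisfies $|\hat k-k|\le\varepsilon k$.*

The next result places no restriction on running time.

**Theorem 2.2.** *There are absolute constants $K_0,k_0,\varepsilon_0,c>0$ with the following property. Let $k\ge k_0$, $D\ge3k$ and $0<\varepsilon\le\varepsilon_0$. Suppose an estimator using $n$ noiseless samples has relative error at most $\varepsilon$, with probability at least $2/3$, on every $K_0$-graph in $\mathbb R^D$ of dimension between $k$ and $2k$. Then*

$$n\ge\min\big\{k^{\exp(c/\varepsilon)},\ \exp(ck/\log k)\big\}.$$

*In particular, exact recovery of the dimension requires $n\ge\exp(ck/\log k)$.*

Every $K$-graph is a $K$-bi-Lipschitz image of a Gaussian. The same dependence on $\varepsilon$ governs the sample size for this larger class, although our estimator there is not efficient.

**Proposition 2.3.** *Let $K,D\ge2$ and $\varepsilon\in(0,1)$. Suppose that $X=F(Z)$, $Z\sim\gamma_k$, and $K^{-1}|z-z'|\le|F(z)-F(z')|\le K|z-z'|$. Then $D^{K^{C/\varepsilon}}$ noiseless samples suffice to estimate $k$ within $\varepsilon k$ with probability at least $9/10$.*

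## 3. THE MULTISCALE ALGORITHM

Although $X$ is not observed, $d_L(\lambda)$ can be computed from the law of $Y=Y_\lambda$. Write $p(y)=y-\lambda q(y)$. Gaussian integration by parts gives

$$\mathbb E|X-p(Y)|^2=\lambda D+\lambda^2\big(\mathbb E|q(Y)|^2-2\,\mathbb E\operatorname{div}q(Y)\big).$$

Let $\mathbf m(y)$ be the vector of monomials of degree at most $L$, where $L\ge1$. Set $M=\mathbb E\,\mathbf m(Y)\mathbf m(Y)^T$ and $b_r=\mathbb E\,\partial_r\mathbf m(Y)$. Minimizing over $q$ gives

$$d_L(\lambda)=D-\lambda\,\mathcal I_L(\lambda),\qquad \mathcal I_L(\lambda)=\sum_{r=1}^Db_r^TM^{-1}b_r. \tag{1}$$

Both quantities are invariant under translations of $X$, and $0\le\mathcal I_L(\lambda)\le D/\lambda$.

The parameters are

$$\theta=\varepsilon/100,\qquad N=\lceil K^2/\theta^2\rceil,\qquad \lambda_i=e^{-i\theta},\qquad L=\lceil\exp(CK^2/\varepsilon)\rceil .$$

The algorithm has three steps.

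1. Subtract one sample from all the others, and discard it.
2. For $i=1,\dots,N$, add Gaussian noise of variance $\lambda_i-\hat\sigma^2$ to each coordinate of each sample. Compute $\hat{\mathcal I}_i$ from (1), using empirical averages for $M$ and $b_r$.
3. Return $\hat d_i=D-\lambda_i\hat{\mathcal I}_i$ and their average $\hat k$.

Each scale requires one linear system of size at most $(D+1)^L$, with $D$ right-hand sides. No nearest neighbors are computed.

## 4. PROOFS

For a vector- or matrix-valued function $f$ on Gaussian space, let $f_j$ be its Hermite component of degree $j$. We write $\|f\|_2$ for its $L^2$ norm, using the Hilbert–Schmidt norm on matrices. Recall that

$$\sum_j j\|f_j\|_2^2=\|\nabla f\|_2^2,\qquad \|f-f_{\le\ell}\|_2^2\le\|\nabla f\|_2^2/\ell .$$

For $s\in[-1,1]$, Mehler's formula reads

$$P_sf(w):=\mathbb Ef(sw+\sqrt{1-s^2}\,Z)=\sum_js^jf_j(w).$$

### 4.1. The upper bound

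Translate so that $F(0)=0$, and put $a_j=\|F_j\|_2^2$. Then $\sum_jja_j\le K^2k$. Define

$$\beta(\lambda)=\sum_{j\ge1}ja_j\min\{j\lambda,(j\lambda)^{-1}\}.$$

We first show that Hermite truncations of a bounded matrix field act with dimension-free bounds. The use of Markov's inequality in the noise parameter is a standard device; compare [7].

**Lemma 4.1.** *Let $\Pi$ be a matrix-valued function with $\|\Pi(w)\|\le1$ for all $w$. For $\ell\ge1$ and every vector-valued polynomial $v$ of degree at most $j$,*

$$\|\Pi_{\le\ell}\,v\|_2\le e\,(2j+\ell)^{2\ell}\|v\|_2 .$$

*Proof.* Put $u=\Pi_{\le\ell}v$ and

$$\varphi(s)=\mathbb E\langle u,(P_s\Pi)v\rangle=\sum_ls^l\,\mathbb E\langle u,\Pi_lv\rangle .$$

The entries of $uv^T$ have degree at most $2j+\ell$. Hence $\varphi$ is a polynomial of degree at most $2j+\ell$. By Mehler's formula, $|\varphi|\le\|u\|_2\|v\|_2$ on $[-1,1]$.

Markov's inequality says that $\max|\psi'|\le(\deg\psi)^2\max|\psi|$ on $[-1,1]$ for every polynomial $\psi$. Iterating it bounds the coefficient of $s^l$ in $\varphi$ by $(2j+\ell)^{2l}\|u\|_2\|v\|_2/l!$. The coefficients with $l\le\ell$ sum to $\|u\|_2^2$, which proves the claim. ∎

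**Lemma 4.2.** *If $0<\lambda\le1$ and $L\ge CK^8/(\theta\lambda)^4$, then*

$$d_L(\lambda)\le(1+2\theta)^2\,(k+\beta(\lambda)).$$

*Proof.* We construct a denoiser by local PCA over the unknown base, and then approximate it by a polynomial.

*The local planes.* Let $G'\sim\gamma_k$ be independent of everything else. Set $\rho=(1+\lambda)^{-1/2}$ and

$$W=\rho\big(AY+\sqrt\lambda\,(I-AA^T)^{1/2}G'\big).$$

Then $W\sim\gamma_k$. Given $W$, the vector $Z$ is Gaussian with mean $\rho W$ and covariance $(1-\rho^2)I\preceq\lambda I$. Define

$$\mu=\mathbb E[X\mid W]=P_\rho F(W),\qquad \nu=\mathbb E[Y\mid W]=\mu+\lambda\rho A^TW,\qquad J=P_\rho(\nabla F)(W).$$

Since $AJ=I$, all $k$ singular values of $J$ are at least $1$. Let $\Pi=\Pi(W)$ be the orthogonal projection onto the range of $J$, and put

$$\hat X=\mu+\Pi(Y-\nu).$$

With $G^\circ=G-\mathbb E[G\mid W]$ and $\xi=X-\mu-J(Z-\rho W)$, we have the orthogonal decomposition

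$$\hat X-X=\sqrt\lambda\,\Pi G^\circ-(I-\Pi)\xi .$$

Since $\operatorname{cov}(G\mid W)\preceq I$, we have $\mathbb E|\Pi G^\circ|^2\le k$. Given $W$, the vector $\xi$ is $X$ minus its best affine approximation in $Z$. Therefore

$$\mathbb E|\xi|^2=\sum_ja_j\big(1-\rho^{2j}-j(1-\rho^2)\rho^{2(j-1)}\big).$$

The bracket is the probability of at least two successes in $j$ independent trials with success probability $1-\rho^2\le\lambda$. It is at most $\min\{1,j^2\lambda^2\}$. Thus

$$\mathbb E|\hat X-X|^2\le\lambda\,(k+\beta(\lambda)). \tag{2}$$

*The polynomial.* Set $\ell=\lceil8K^4/(\theta^2\lambda)\rceil$ and $\ell'=\lceil(32\ell/\lambda)^2\rceil$. Truncate the Hermite expansions in $W$ to obtain $\tilde\Pi=\Pi_{\le\ell}$ and $\tilde\mu=\mu_{\le\ell'}$. Define

$$p=\tilde\mu+\tilde\Pi\,(Y-\tilde\mu-\lambda\rho A^TW).$$

Then

$$p-\hat X=(\tilde\Pi-\Pi)(Y-\nu)+(I-\tilde\Pi)(\tilde\mu-\mu). \tag{3}$$

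Consider the first term. The conditional Gaussian Poincaré inequality gives $\operatorname{cov}(X\mid W)\preceq K^2\lambda I$, so $\operatorname{cov}(Y\mid W)\preceq4K^2\lambda I$. Each partial derivative of $\Pi$ equals $(I-\Pi)(\partial J)J^+$ plus its transpose, and the pseudoinverse satisfies $\|J^+\|\le1$. Hence

$$\|\nabla\Pi\|_2^2\le2\|\nabla J\|_2^2\le2K^2k\,\max_l l(1+\lambda)^{-l}\le2K^2k/\lambda .$$

The first term of (3) therefore has squared norm at most

$$4K^2\lambda\,\|\tilde\Pi-\Pi\|_2^2\le8K^4k/\ell\le\theta^2\lambda k .$$

For the second term, write $\mu-\tilde\mu=\sum_{j>\ell'}\rho^jF_j(W)$. We have $\rho^j\le e^{-\lambda j/4}$, and $(3j)^{2\ell}\le e^{\lambda j/8}$ for $j>\ell'$. By Lemma 4.1, the norm of this term is at most

$$4K\sqrt k\sum_{j>\ell'}e^{-\lambda j/8}\le\frac{32K\sqrt k}{\lambda}\,e^{-\lambda\ell'/8}\le\theta\sqrt{\lambda k}.$$

Together with (2), these bounds give $\mathbb E|p-X|^2\le(1+2\theta)^2\lambda(k+\beta(\lambda))$.

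Finally, $p$ is a polynomial in $(Y,G')$ of degree at most $\ell+\ell'\le CK^8/(\theta\lambda)^4$. Averaging over $G'$ gives a polynomial in $Y$ whose error is no larger. ∎

*Proof of Theorem 2.1.* Choose the constant in $\sigma_0$ so that $\sigma_0^2\le\theta\lambda_N/2$. The true noise variance at step $i$ is $\lambda_i'=\lambda_i+\sigma^2-\hat\sigma^2$. It satisfies

$$|\lambda_i'-\lambda_i|\le\frac{\theta\lambda_ik}{2D},\qquad e^{-\theta}\lambda_i\le\lambda_i'\le e^\theta\lambda_i\le1 .$$

Put $d_i=d_L(\lambda_i')$. Our choice of $L$ allows Lemma 4.2 at every scale.

*Excess over $k$.* Summing two geometric series gives $\sum_i\min\{j\lambda_i',(j\lambda_i')^{-1}\}\le3/\theta$ for every $j$. Hence

$$\frac1N\sum_i\beta(\lambda_i')\le\frac{3K^2k}{N\theta}\le3\theta k .$$

Lemma 4.2 now yields

$$\frac1N\sum_i(d_i-k)_+\le11\theta k. \tag{4}$$

*Deficit below $k$.* Let $I(\lambda)$ be the mutual information between $X$ and $Y_\lambda$. The identity of Guo, Shamai and Verdú [9], valid whenever $\mathbb E|X|^2<\infty$, states that

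$$-2\lambda I'(\lambda)=d_\infty(\lambda).$$

We have $2I(\lambda)\le\mathbb E|X-\mathbb EX|^2/\lambda\le K^2k/\lambda$. Data processing applied to the variable $W$ in Lemma 4.2 gives $2I(\lambda)\ge k\log(1+1/\lambda)$.

The function $\lambda d_\infty(\lambda)$ is nondecreasing, and $d_L\ge d_\infty$. Thus $d_\infty(\lambda)\le e^{3\theta}d_i$ on $[e^{-2\theta}\lambda_i,e^{-\theta}\lambda_i]$. Integrating against $d\lambda/\lambda$ over these intervals gives

$$e^{3\theta}\,\theta\sum_id_i\ge2I(e^{-(N+2)\theta})-2I(e^{-2\theta})\ge kN\theta-e^{2\theta}K^2k .$$

The average of the $d_i$ is therefore at least $(1-5\theta)k$. Combining this with (4) and the identity $|x|=2x_+-x$, we obtain

$$\frac1N\sum_i|d_i-k|\le27\theta k. \tag{5}$$

*Sampling.* With probability at least $0.99$, the centering sample lies within $CK\sqrt D$ of $\mathbb EX$. Condition on this event, and let $\Lambda=2DKL/\lambda_N$. By Gaussian concentration, every random variable averaged in step 2 has second moment at most $\Lambda^{CL}$.

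We also have $M\succeq\Lambda^{-CL}I$. To see this, fix a scalar polynomial $q$ of degree at most $L$ and a point $x$ with $|x|\le CK\sqrt D$. The $L^2(\gamma_D)$ norm of $g\mapsto q(x+\sqrt{\lambda_i'}\,g)$ is the norm of its orthonormal Hermite coefficients. Converting to monomials and undoing the affine substitution multiplies the coefficient norm by at most $\Lambda^{CL}$. The centered signal lies in this ball with probability at least $1/2$, which proves the bound on $M$.

By Chebyshev's inequality, $\Lambda^{C''L}$ samples estimate all entries of $M$ and $b_r$ within $\Lambda^{-C'L}$, at all $N$ scales, with probability at least $0.99$. Here $C'$ is any absolute constant and $C''$ depends only on $C'$. For $C'$ large, (1) then gives $|\hat{\mathcal I}_i-\mathcal I_L(\lambda_i')|\le\theta$. Consequently

$$|\hat d_i-d_i|\le\theta+|\lambda_i-\lambda_i'|\,D/\lambda_i'\le2\theta k .$$

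Together with (5), this proves the error bound. The sample size and running time are $\Lambda^{CL}\le D^{\exp(CK^2/\varepsilon)}$. ∎

### 4.2. The lower bound

We will store $a$ Gaussian coordinates in the fine structure of a block of other coordinates. The information displaced from that block is stored at a finer scale in a second block, and so on. After $N$ blocks, only an exponentially small remainder is left, and it can be imitated by a function of high degree.

The basic step is the following exchange. Its flow is modeled on the deterministic thermostats of molecular dynamics [10]. We write $\Delta$ for the difference between the values at two points.

**Lemma 4.3.** *There are absolute constants $C_0\in\mathbb N$ and $\kappa\in(1/2,1)$ with the following property. Let $a\ge1$, $m=C_0a$ and $\delta\in(0,1]$. There are a diffeomorphism $S_\delta:(w,B)\mapsto(w',B')$ of $\mathbb R^a\times\mathbb R^m$ preserving $\gamma_{a+m}$, and a set $\mathcal G_\delta$ of measure at least $1-Ce^{-a/2}$, such that any two points of $\mathcal G_\delta$ satisfy*

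$$|\Delta w'|\le\kappa|\Delta w|+C\delta^{-1}|\Delta B|,\qquad |\Delta B'|\le C\delta|\Delta w|+C|\Delta B|. \tag{6}$$

*The same inequalities hold for $S_\delta^{-1}$ on $\mathcal G_\delta$.*

*Proof.* The argument uses an absolute integer $C_1$ and small absolute constants $\tau$ and $\zeta$, chosen in that order below. The constant $C_0$ is chosen last. The constants denoted by $C$ do not depend on $\tau$, $\zeta$ or $C_0$.

*The coupling matrix.* Choose an $a\times m$ matrix $R$, with columns $r_i$, such that

- its singular values lie in $[1/2,2]$;
- every submatrix of at most $C_1a$ columns has norm at most $\zeta$.

A matrix with independent $\mathcal N(0,1/m)$ entries has these properties with positive probability when $C_0$ is large. Indeed, the singular values of a standard Gaussian $a\times h$ matrix lie between $\sqrt h-\sqrt a-t$ and $\sqrt h+\sqrt a+t$, except with probability $2e^{-t^2/2}$ [17]. For the second property, apply the upper bound with $h=C_1a$ and $t^2=4C_1a\log(eC_0)$. Then take a union bound over at most $(eC_0)^{C_1a}$ sets of columns.

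*The flow.* Use coordinates $x=B/\delta$, so that $x_i\sim\mathcal N(0,\delta^{-2})$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define the scalar functions

$$v(x)=\chi(\delta x)\sin x,\qquad s(x)=v'(x)-\delta^2xv(x),\qquad p_i(t)=t\chi(t)-|r_i|^2\chi'(t).$$

These functions and their first two derivatives are bounded by $C$, and $|p_i(t)|\le C|t|$. Integration by parts gives

$$\mathbb Es(x_i)=0,\qquad \mathbb E[v(x_i)s'(x_i)]=-\omega^2,\qquad\text{where }\omega^2=\mathbb Es(x_i)^2 .$$

We have $\omega^2\ge c$, because $|s(x)|\ge1/3$ whenever $|x|\le1/\delta$ and $|\sin x|\le1/2$.

Write $t=R^Tw$, and consider the system

$$\dot x_i=v(x_i)\,p_i(t_i),\qquad \dot w=\sum_ir_i\,s(x_i)\,\chi(t_i). \tag{7}$$

Its divergence with respect to the density $\exp(-|w|^2/2-\delta^2|x|^2/2)$ is

$$\sum_is(x_i)p_i(t_i)+\sum_is(x_i)\big(|r_i|^2\chi'(t_i)-t_i\chi(t_i)\big)=0 .$$

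Thus the flow preserves Gaussian measure. Let $S_\delta$ be its time-$\tau$ map, written in the variables $(w,B)$. The vector field is globally $C$-Lipschitz in $(w,x)$. This proves all of (6) except the factor $\kappa$.

*The good set.* Let $\mathcal G_\delta$ be defined by $|w|\le2\sqrt a$ and

$$|R\,s(x)|\le C\sqrt a,\qquad \big\|R\operatorname{diag}(v(x_i)s'(x_i))R^T+\omega^2RR^T\big\|\le C\zeta, \tag{8}$$

where $s(x)=(s(x_i))_i$. The first bound in (8) fails with probability at most $Ce^{-a}$, by Hoeffding's inequality and a net of the unit sphere of $\mathbb R^a$.

For the second bound, fix a unit vector $u$ and put $y=R^Tu$. The $a$ largest values of $y_i^2$ sum to at most $\zeta^2$. The remaining ones are each at most $\zeta^2/a$, so their squares sum to at most $4\zeta^2/a$. By Hoeffding's inequality,

$$\Big|\sum_i\big(v(x_i)s'(x_i)+\omega^2\big)y_i^2\Big|\le C\zeta$$

except with probability $2e^{-4a}$. A union bound over a $1/4$-net of size $9^a$ proves the operator bound. Hence $\mathcal G_\delta$ has the stated measure.

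*Contraction.* Start the flow in $\mathcal G_\delta$. By (8) and the inequalities $|1-\chi(t_i)|\le|t_i|$ and $|p_i(t_i)|\le C|t_i|$, the initial speed is at most $C\sqrt a$. The field is Lipschitz, so the speed remains at most $C\sqrt a$ up to time $1$. It follows that $|t|\le C\sqrt a$ during this time.

At each such time, at most $C_1a$ indices satisfy $|t_i|>1$; this fixes $C_1$. At all other indices, $\chi=1$, $\chi'=0$ and $p_i'=1$.

Let $\Omega(u)$ and $\Xi(u)$ be the derivatives of $w$ and $x$ at time $u\in[0,1]$ with respect to the initial value of $w$. Then $\Omega(0)=I$, $\Xi(0)=0$, and

$$\dot\Xi=\operatorname{diag}(v'p_i)\,\Xi+\operatorname{diag}(vp_i')R^T\Omega,$$

$$\dot\Omega=R\operatorname{diag}(s'\chi)\,\Xi+R\operatorname{diag}(s\chi')R^T\Omega .$$

We have $\|\Xi\|+\|\Omega-I\|\le Cu$, and each $x_i$ moves by at most $Cu$. By the second property of $R$, replacing $\chi,\chi',p_i'$ by $1,0,1$ costs $O(\zeta)$ in operator norm. With the diagonal matrices evaluated at time $0$, we get successively

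$$\Xi(u)=u\operatorname{diag}(v)R^T+O(u^2+\zeta),$$

$$\dot\Omega(u)=uR\operatorname{diag}(vs')R^T+O(u^2+\zeta).$$

Integrating and using (8),

$$\Omega(\tau)=I-\tfrac12\tau^2\omega^2RR^T+O(\tau^3+\zeta).$$

Recall that $c\le\omega^2\le C$ and $I/4\preceq RR^T\preceq4I$. Choosing $\tau$ small and then $\zeta$ small gives $\|\Omega(\tau)\|\le\kappa<1$.

This holds for all $w$ in the convex ball $|w|\le2\sqrt a$, whenever $x$ satisfies (8). Changing first $w$ and then $x$ proves (6). Reversing the sign of the vector field leaves the leading term of $\Omega(\tau)$ unchanged, so the argument also applies to $S_\delta^{-1}$. ∎

*Proof of Theorem 2.2.* Let $a=\lceil3\varepsilon k\rceil$, $m=C_0a$, $N=\lfloor k/m\rfloor$ and $\delta_j=\kappa^{j/2}$. An estimator with relative error $\varepsilon$ distinguishes dimension $k$ from dimension $k+a$.

When $\varepsilon k\ge1$ and $\varepsilon\le\varepsilon_0$, we have $\delta_N^{-1/2}\ge e^{c_1/\varepsilon}$ for an absolute $c_1>0$. We may assume $\varepsilon\ge c_1/\log k$. An estimator for a smaller error also works at this value, where we will prove $n\ge\exp(ck/\log k)$.

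*A chain of exchanges.* Split $Z'\sim\gamma_{k+a}$ as

$$Z'=(w_0,B_1,\dots,B_N,E),$$

with $w_0\in\mathbb R^a$, $B_j\in\mathbb R^m$, and $E$ the remaining coordinates. Define successively

$$(w_j,B_j')=S_{\delta_j}(w_{j-1},B_j),\qquad Z=(B_1',\dots,B_N',E),\qquad U=w_N .$$

The map $Z'\mapsto(Z,U)$ is a bijection preserving Gaussian measure. In particular, $Z\sim\gamma_k$ and $U\sim\gamma_a$ are independent. Write $Z=\Phi(Z')$ and $Z'=\Psi(Z,U)$.

Let $\mathcal G$ be the event that both the input and the output of the $j$th exchange lie in $\mathcal G_{\delta_j}$, for every $j$. Each input and each output is standard Gaussian. Hence $\mathbb P(\mathcal G^c)\le CNe^{-a/2}$.

For two points of $\mathcal G$, put $e_j=\delta_j|\Delta w_j|$. Applying (6) forward gives

$$e_j\le\kappa^{3/2}e_{j-1}+C|\Delta B_j|,\qquad |\Delta B_j'|\le Ce_{j-1}+C|\Delta B_j| .$$

Applying it backward gives

$$e_{j-1}\le\kappa^{1/2}e_j+C|\Delta B_j'|,\qquad |\Delta B_j|\le Ce_j+C|\Delta B_j'| .$$

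Both recursions are contractions. Summing squares, with $e_0=|\Delta w_0|$ and $e_N=\delta_N|\Delta U|$, yields

$$|\Delta Z|\le C|\Delta Z'|,\qquad |\Delta Z'|\le C\big(|\Delta Z|+\delta_N|\Delta U|\big). \tag{9}$$

The constants do not depend on $N$. By Kirszbraun's theorem, Lipschitz maps between subsets of Euclidean spaces extend with the same constant. We thus obtain globally defined maps $\tilde\Phi$ and $\tilde\Psi$ that agree with $\Phi$ and $\Psi$ on $\mathcal G$ and satisfy (9) everywhere.

*Imitating the remainder.* Let $\ell=\lfloor\min\{e^{c_1/\varepsilon},k/20\}\rfloor$, so that $\delta_N\ell^2\le1$. Let $T\in\mathbb R^a\otimes(\mathbb R^k)^{\otimes\ell}$ have independent standard Gaussian entries. Define

$$g_T(z)=T[u,\dots,u],\qquad u=\frac{z}{\max\{|z|,\sqrt k/2\}} .$$

By the Sudakov–Fernique inequality, the multilinear operator norm of $T$ has expectation at most $\sqrt a+\ell\sqrt k$. With probability at least $0.99$, therefore, $g_T$ is $C\ell^2$-Lipschitz. Call such a $T$ admissible.

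Consider the following models in $\mathbb R^{2k+a}\subset\mathbb R^D$:

$$F^{(1)}(z')=\big(z',\tilde\Phi(z')\big),\qquad F^{(T)}(z)=\big(\tilde\Psi(z,g_T(z)),\,z\big).$$

The first is a $K_0$-graph of dimension $k+a$. By (9), the second is a $K_0$-graph of dimension $k$ whenever $T$ is admissible. Here $K_0$ is absolute, and in both cases $A$ is a coordinate projection.

*Indistinguishability.* We compare both models with $n$ independent copies of $(Z',Z)$. For the first model, the total variation distance is at most $n\mathbb P(\mathcal G^c)$.

For the second, draw $T$ at random and condition on the latent samples $Z_1,\dots,Z_n$. Except with probability $ne^{-ck}$, they all have norm at least $\sqrt k/2$. In that case the $a$ coordinate vectors of $(g_T(Z_i))_{i\le n}$ are independent with law $\mathcal N(0,\Sigma)$, where

$$\Sigma_{ij}=\big\langle Z_i/|Z_i|,\,Z_j/|Z_j|\big\rangle^\ell .$$

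Their joint law is within $2\sqrt a\,\|\Sigma-I\|_{HS}$ of the standard Gaussian law in total variation. This is trivial if $\|\Sigma-I\|_{HS}>1/2$. Otherwise it follows from Pinsker's inequality, since the relative entropy is at most $a\|\Sigma-I\|_{HS}^2$.

The moments of the uniform measure on the sphere give

$$\mathbb E\|\Sigma-I\|_{HS}^2\le n^2(2\ell/k)^\ell .$$

We may therefore replace the values $g_T(Z_i)$ by independent Gaussian vectors $U_i$ at this cost. Replacing $\tilde\Psi$ by $\Psi$ then costs $n\mathbb P(\mathcal G^c)$, and restricting to admissible $T$ costs $0.01$.

Altogether, the sample law of the first model and the mixture of the sample laws of the second are at distance at most

$$0.01+2n\sqrt k\,(2\ell/k)^{\ell/2}+Cnke^{-ca}.$$

A successful estimator forces this distance to be at least $1/3$. Hence

$$n\ge c\min\big\{k^{-1/2}(k/2\ell)^{\ell/2},\ e^{ca}/k\big\}. \tag{10}$$

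Since $a\ge3c_1k/\log k$, the second term is at least $\exp(ck/\log k)$. If $\ell=\lfloor k/20\rfloor$, as happens when $\varepsilon=c_1/\log k$, the first term is at least $e^{ck}$.

Otherwise $\ell=\lfloor e^{c_1/\varepsilon}\rfloor$. We have $(k/2\ell)^{\ell/2}\ge k^{\ell/5}$ for $\ell\le\sqrt k$, and $(k/2\ell)^{\ell/2}\ge10^{\ell/2}$ for $\sqrt k<\ell\le k/20$. For $k_0$ large and $\varepsilon_0$ small, both bounds exceed $k^{\sqrt\ell+1}$. Thus (10) proves the theorem. ∎

### 4.3. Bi-Lipschitz images

*Proof of Proposition 2.3.* We use a minimum-distance estimator in the manner of [19]. Put $\delta=K^{-C/\varepsilon}$ and $L=\lceil K^2/\delta^2\rceil$. After centering at one sample, we may assume $|\mathbb EX|\le CK\sqrt D$, with probability at least $0.99$.

For a model of dimension $j\le D$, Hermite truncation at degree $L$ has $L^2$ error at most $\delta\sqrt j$. The truncations lie in a ball of radius $CK\sqrt D$ in a space of dimension at most $D(D+1)^L$. For each $j$, choose models whose truncations form a maximal $\delta$-separated set. This gives a finite family of laws, with logarithmic size at most $D^{CL}$. One member $\mu_*$ has dimension $k$ and lies within Wasserstein distance $W_1\le3\delta\sqrt k$ of the true law.

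For each pair in the family, fix a $1$-Lipschitz function attaining their $W_1$ distance. By Gaussian concentration, $D^{CL}$ samples estimate the means of all these functions within $\delta$, with probability at least $0.99$. Select the member $\hat\mu$ whose largest discrepancy from the empirical means is smallest, and output its dimension. Then

$$W_1(\hat\mu,\mu_*)\le8\delta\sqrt k .$$

Let $j\le j'$ be the dimensions of these two laws, so that $j'\ge k$. The latent ball of radius $2\sqrt j$ in $\mathbb R^j$ has measure at least $3/4$. It is covered by $(5/\delta)^j$ balls of radius $\delta\sqrt j$. Using an optimal coupling and Markov's inequality, we see that the law of dimension $j'$ gives mass at least $1/2$ to a union of $(5/\delta)^j$ balls of radius $33K\delta\sqrt{j'}$.

The latent preimage of each such ball has diameter at most $66K^2\delta\sqrt{j'}$. Its Gaussian measure is therefore at most $(CK^2\delta)^{j'}$. It follows that

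$$\tfrac12\le(5/\delta)^j\,(CK^2\delta)^{j'} .$$

Taking logarithms gives $(j'-j)\log(1/\delta)\le Cj'\log K$. With a sufficiently large constant in the definition of $\delta$, we get $j'-j\le\varepsilon j\le\varepsilon k$. ∎

## 5. CONCLUSION

For Lipschitz graphs with Gaussian base coordinates, a known bound on the slope and small noise, the intrinsic dimension can be approximated to any fixed relative accuracy in polynomial time. The algorithm recovers the average of the squared local singular values across scales without finding neighbors. For slopes above an absolute constant, the exponential growth of the polynomial's degree in $1/\varepsilon$ is unavoidable, and exact recovery needs a nearly exponential sample.

The exponents are large, and we make no claim of practical efficiency. We have not matched the dependence on $K$. Our efficient guarantee does not cover non-Gaussian base distributions or manifolds that are not graphs. The hard examples oscillate at many scales, so they leave open whether graphs of bounded curvature and arbitrary fixed slope admit exact recovery in polynomial time.

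## 6. REFERENCES

[1] A. Block, Z. Jia, Y. Polyanskiy, and A. Rakhlin. Intrinsic dimension estimation using Wasserstein distances. *J. Mach. Learn. Res.*, 23, 2022.

[2] J. Chen, R. Li, and Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.

[3] S. Chen, J. Li, Y. Li, and A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.

[4] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. American Mathematical Society, 1993.

[5] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95:21–31, 1985.

[6] J.-P. Eckmann and D. Ruelle. Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems. *Physica D*, 56:185–187, 1992.

[7] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 178, 2020.

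[8] K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

[9] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.

[10] W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. *Phys. Rev. A*, 31:1695–1697, 1985.

[11] T. Hytönen and A. Naor. Heat flow and quantitative differentiation. *J. Eur. Math. Soc.*, 21, 2019.

[12] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, 6:695–709, 2005.

[13] J. Kim, A. Rinaldo, and L. Wasserman. Minimax rates for estimating the dimension of a manifold. *J. Comput. Geom.*, 10, 2019.

[14] A. V. Little, M. Maggioni, and L. Rosasco. Multiscale geometric methods for estimating intrinsic dimension. *Proc. SampTA*, 2011.

[15] A. V. Little, M. Maggioni, and L. Rosasco. Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature. *Appl. Comput. Harmon. Anal.*, 43:504–567, 2017.

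[16] J. Stanczuk, G. Batzolis, T. Deveney, and C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *Proc. ICML*, 2024.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[18] Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory*, 57:4857–4879, 2011.

[19] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774, 1985.

[20] E. Yeats et al. A connection between score matching and local intrinsic dimension. Preprint, 2025.
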